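\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{Exact reconstruction for X-ray phase contrast imaging with a polychromatic source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} A hologram taken with an X-ray tube is an incoherent sum of diffraction patterns over a continuum of Fresnel numbers, and the object has a different transmission in each of them. It is shown that one such hologram determines both the phase shift and the attenuation of a continuous compactly supported object of arbitrary strength. The band can be arbitrarily wide. It is enough that the spectrum has one line or one edge, and the rest of the spectrum need not be known. For objects whose phase does not wrap, the inversion is realized by an iteration that converges from any initial guess. It is Lipschitz stable, with the exact loss of derivatives and the exact order of growth in the Fresnel number. For a tube with two lines the hologram determines the spectrum as well. In thermal light it determines the transmission of a causal object at all wavelengths.

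\medskip
\textbf{AMS} subject classification 78A45 78A46 35R30

\section{Introduction}

A laboratory X-ray source emits a broad spectrum. Every wavelength is refracted and absorbed by the sample in its own way and reaches the detector with its own Fresnel number, and the detector adds the intensities. Phase contrast survives this averaging \cite{W}. The question is whether the sample can still be recovered from it.

For monochromatic radiation much is known. Two holograms determine a compactly supported object \cite{JL}, and by \cite{Mar} one is enough; see \cite{N} for the Helmholtz equation. The linearized problem, called the contrast transfer function (CTF) model, is Lipschitz stable with a constant that is exponential in the Fresnel number \cite{MH}. Palamodov \cite{P} solved it explicitly. He reads the Fourier transform of the phase shift on the circles where the transfer function of the attenuation vanishes, and interpolates. These circles move with the wavelength, and the growth argument of \cite{Mar} separates only finitely many Fresnel factors. The polychromatic methods rest on weak-object, short-distance or eikonal approximations and usually assume a single material \cite{PGW}, \cite{My}, \cite{Mi}. In the far field a broadband pattern can be made monochromatic numerically if the whole spectrum is known and the sample has no dispersion \cite{Hu}. Partial spatial coherence is treated in \cite{HKM}, with intensity correlations as the data. No uniqueness theorem seems to be available for the nonlinear near-field problem with a continuous spectrum.

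In this paper that problem is solved for every spectrum that has a \textit{break}, that is a line, a jump or a kink with analytic behaviour on both sides. All piecewise analytic spectra have one. Section 3 gives uniqueness, Lipschitz stability and a globally convergent reconstruction, also for several materials. In Section 5 the spectrum is found together with the object. Section 6 deals with smooth spectra such as Planck's, and Section 7 shows that the stability estimate is sharp. For a completely arbitrary spectrum uniqueness is proved here only in the CTF model.

The method treats the wavelength as the time in a Schr\"{o}dinger equation, the object as a source, and the break as the initial moment. The use of an exponential weight to absorb a source dominated by its initial value is due to Bukhgeim and Klibanov \cite{BK}; see \cite{BP}, \cite{IY} for the Schr\"{o}dinger equation with boundary data. Back propagation of the hologram is Gabor's idea and is used in \cite{MH}. The fact that the quadratic term has exponential type is used in \cite{Mar}.

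\section{Polychromatic model}

The paraxial and projection approximations are assumed \cite{Pag}. As in \cite{P}, the coordinates are scaled so that the projection of the sample lies in the disc $\Omega=\{x\in\R^2:|x|\le 1/2\}$. Let $\f$ be the Fresnel number at a reference wavelength, and let $\lambda$ be the wavelength in these units. We may suppose that $\f\ge1$, since the disc can be enlarged. The Fresnel propagator is the unitary group $\D_\lambda=\exp(\lambda A)$, where
\[
A=\beta^{-1}\Delta,\qquad \beta=-4\pi i\f .
\]
For $\lambda\neq0$,
\begin{equation}
\D_\lambda u(x)=\frac{\f}{i\lambda}\int\exp\left(\frac{i\pi\f|x-y|^2}{\lambda}\right)u(y)\,\dd y. \label{ker}
\end{equation}
We write $\hat u(\xi)=\int e^{-ix\cdot\xi}u\,\dd x$ and $\langle u,v\rangle=\int uv\,\dd x$. The $L_2$ norm is $\|\cdot\|$, and $H^s=H^s(\R^2)$ is the Sobolev space.

A \textit{spectrum} is a finite real measure $\sigma$ with compact support in $(0,\infty)$. It includes the response of the detector. Physical spectra are positive, but differences of spectra will also be needed. An \textit{object} is a bounded measurable function $h_\lambda(x)$ that vanishes for $x\notin\Omega$; its transmission at the wavelength $\lambda$ is $1+h_\lambda$. The hologram is
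\[
I=\int|1+\D_\lambda h_\lambda|^2\,\dd\sigma(\lambda)=\sigma(\R)+J,
\]
\begin{equation}
J=\int\left(\D_\lambda h_\lambda+\D_{-\lambda}\bar h_\lambda+|\D_\lambda h_\lambda|^2\right)\dd\sigma(\lambda). \label{J}
\end{equation}
By (\ref{ker}),
\begin{equation}
|\D_\lambda h_\lambda|\le\frac{\f}{\lambda}\sup|h|,\qquad
\supp\widehat{|\D_\lambda h_\lambda|^2}\subset\left\{|\xi|\le\frac{2\pi\f}{\lambda}\right\}. \label{band}
\end{equation}
In particular $J\in L_2(\R^2)$. Formula (\ref{ker}) also shows that $I$ is real analytic. Hence the values of $I$ on any open part of the detector determine $J$.

The wavelengths are linked by a \textit{dispersion law}
\begin{equation}
h_\lambda(x)=\exp\left(-c(\lambda)\cdot p(x)\right)-1. \label{law}
\end{equation}
Here $p:\R^2\to\R^m$ is bounded and supported by $\Omega$; its components are the ray integrals of the densities of $m$ materials. The function $c$ takes values in $\mathbb{C}^m$ and is measurable and locally bounded. We then write $J=J(p)$. Away from the absorption edges of the sample one uses the \textit{standard law}
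\[
p=(\varphi,\mu),\qquad c(\lambda)\cdot p=i\lambda\varphi+\lambda^3\mu,
\]
where $\varphi$ is the phase shift and $\mu$ is the attenuation at the reference wavelength.

The letter $C$ denotes various constants. They may depend on the spectra, on the law and on an upper bound for the objects. They do not depend on $\f$ or on the integers $N,k$ below.

\section{Reconstruction of the phase shift and the attenuation}

\textbf{Definition.} Suppose that on an interval $|\lambda-\lambda_0|\le2\varepsilon$, where $2\varepsilon<\lambda_0$,
\begin{equation}
\sigma=\rho_0\delta_{\lambda_0}+\rho_-(\lambda)1_{\lambda<\lambda_0}\,\dd\lambda+\rho_+(\lambda)1_{\lambda>\lambda_0}\,\dd\lambda, \label{br}
\end{equation}
where $\rho_0$ is a number and $\rho_\pm$ are holomorphic near the complex disc $U=\{|\lambda-\lambda_0|\le2\varepsilon\}$. We call $\lambda_0$ a \textit{break} of $\sigma$ in the following two cases, and define its \textit{order} $\alpha$ and its \textit{strength} $\gamma\ne0$.

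(i) $\rho_0\neq0$. Then $\alpha=0$ and $\gamma=\rho_0$. If moreover $\rho_+=\rho_-$, the break is called a \textit{line}.

(ii) $\rho_0=0$ and $\rho_+\not\equiv\rho_-$. Then $\alpha\ge1$ is the least integer such that $\gamma=(-1)^\alpha(\rho_+-\rho_-)^{(\alpha-1)}(\lambda_0)$ is not zero.

A set of breaks $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ is called \textit{resolving} if $c$ is analytic near $\Lambda$ and the equations $c(\lambda_j)\cdot z=0$, $j=1,\dots,n$, have no solution $z\in\R^m$ except $z=0$. In this case the map
\[
a:\R^m\to\mathbb{C}^n,\qquad a(z)=\left(\exp(-c(\lambda_j)\cdot z)-1\right)_{j=1}^n
\]
is an immersion. For the standard law \textit{any single break is resolving}.

\begin{theorem}
\label{T1}Let $\sigma$ have a resolving set $\Lambda$, and let $p,p'$ be continuous functions on $\R^2$ supported by $\Omega$. If their holograms coincide on an open set, then $p=p'$. This remains true if the two holograms are formed with different spectra and different laws that agree in a neighborhood of $\Lambda$.
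\end{theorem}

\begin{theorem}
\label{T2}Let $\Lambda$ be a resolving set of breaks of orders at most $\alpha$, and let $M\subset\R^m$ be a compact convex set on which $a$ is one-to-one. Then for all measurable $p,p':\Omega\to M$,
\begin{equation}
\|p-p'\|\le e^{C\f}\,\|J(p)-J(p')\|_{H^{2\alpha}}, \label{stab}
\end{equation}
where $C$ depends on $\sigma,c,\Lambda,M$ only. Moreover, there are an explicit linear operator $L$ and a Lipschitz map $P:\mathbb{C}^n\to M$ with the following property. For any data $\tilde J=J(p)+w$ with $w\in H^{2\alpha}$ and any measurable $p^0:\Omega\to M$, the iteration
\begin{equation}
p^{k+1}=P\left(a(p^k)+L\big(\tilde J-J(p^k)\big)\right) \label{it}
\end{equation}
fulfils $\|p^k-p\|\le e^{C\f}\left(2^{-k}+\|w\|_{H^{2\alpha}}\right)$.
\end{theorem}

\textbf{Remark.} Neither the object nor the width of the spectrum is supposed to be small, and $\sigma$ is an arbitrary measure away from $\Lambda$. The condition on $M$ only excludes phase wrapping. For the standard law and $\Lambda=\{\lambda_1\}$ it holds if $\varphi$ ranges over an interval shorter than $2\pi/\lambda_1$. If $\Lambda=\{\lambda_1,\lambda_2\}$ and $\lambda_1/\lambda_2$ is irrational, it holds for every $M$.

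\medskip
We use the weighted norms
\[
\|u\|_{\pm N}=\left\|e^{\pm Nx_1}u\right\|_{L_2(\Omega)} .
\]

\begin{lemma}
\label{K}Let $\lambda_0$ be a break of order $\alpha$ and strength $\gamma$. There are linear operators $L_N$, $N=1,2,\dots$, from $L_2(\R^2)$ to distributions in the interior of $\Omega$, such that $\gamma L_N$ depends only on $\lambda_0,\alpha,\f,N$, and
\begin{equation}
\|L_Nw\|_N\le C^N\|w\|_{H^{2\alpha}}. \label{K1}
\end{equation}
Let $h,h'$ be objects that extend to bounded functions holomorphic in $\lambda$ near $U$, and let $J,J'$ be the corresponding functions (\ref{J}). Set
\[
g=h-h',\qquad g^*(x)=\max_{\lambda\in U}|g_\lambda(x)|,\qquad [g]=\sup_{\lambda\in U\cup\supp\sigma}\|g_\lambda\| .
\]
Then for $N\ge C\f$,
\begin{equation}
\|L_N(J-J')-g_{\lambda_0}\|_N\le\frac{C\f}{N}\|g^*\|_N+\left(\frac{C\f}{N}\right)^N[g]. \label{K2}
\end{equation}
If $\lambda_0$ is a line, the first term on the right can be omitted. If $J'$ is formed with another spectrum that agrees with $\sigma$ on $U\cap\R$, then (\ref{K2}) holds with $1$ in place of $[g]$.
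\end{lemma}

Section 4 is devoted to the proof of this lemma.

\medskip
\textit{Proof of Theorem \ref{T1}.} Set $q=p-p'$. Since $a$ is an immersion and $p,p'$ are bounded, there is $\delta>0$ such that
\begin{equation}
|q(x)|\le C|a(p(x))-a(p'(x))|\quad\text{if }|q(x)|\le\delta. \label{loc}
\end{equation}
We have $J=J'$. Apply Lemma \ref{K} at each point of $\Lambda$, with $\varepsilon$ small. By (\ref{law}) we have $g^*\le C|q|$, hence
\[
\|a(p)-a(p')\|_N\le\frac{C\f}{N}\|q\|_N+\left(\frac{C\f}{N}\right)^N .
\]
Suppose that $q\ne0$, and let $y$ be the maximum of $x_1$ on $\supp q$. By continuity there is $y'<y$ such that $|q|\le\delta$ for $x_1>y'$. Then (\ref{loc}) gives, for all large $N$,
\[
\|q\|_N\le C\|a(p)-a(p')\|_N+Ce^{Ny'}\le\tfrac12\|q\|_N+Ce^{Ny'} .
\]
Thus the norms of $e^{N(x_1-y')}q$ stay bounded as $N\to\infty$. It follows that $q=0$ for $x_1>y'$, which contradicts the choice of $y$. $\square$

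\medskip
\textit{Proof of Theorem \ref{T2}.} An immersion that is one-to-one on the compact set $M$ has a Lipschitz inverse on $a(M)$. Extend this inverse to a Lipschitz map $\mathbb{C}^n\to\R^m$ and compose it with the nearest point projection on $M$. This gives a map $P$ with a Lipschitz constant $\ell$ such that $P(a(z))=z$ on $M$.

Let $L$ be the column of the operators $L_N$ at the points of $\Lambda$. For $q=p-p'$ we have $g^*\le C|q|$ and $[g]\le C\|q\|\le Ce^{N/2}\|q\|_N$. Take $N=\lceil C_1\f\rceil$ with a large constant $C_1$. Then (\ref{K2}) yields
\begin{equation}
\left\|L\big(J(p)-J(p')\big)-\big(a(p)-a(p')\big)\right\|_N\le\frac1{2\ell}\|p-p'\|_N. \label{con}
\end{equation}
By (\ref{K1}) and (\ref{con}),
\[
\|q\|_N\le\ell\|a(p)-a(p')\|_N\le\tfrac12\|q\|_N+C^N\|J(p)-J(p')\|_{H^{2\alpha}} .
\]
This proves (\ref{stab}), because $\|\cdot\|_N$ and $\|\cdot\|$ differ on $\Omega$ by a factor at most $e^{N/2}$. Subtracting $p=P(a(p))$ from (\ref{it}) we obtain in the same way
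\[
\|p^{k+1}-p\|_N\le\tfrac12\|p^k-p\|_N+C^N\|w\|_{H^{2\alpha}},
\]
and the last assertion follows by induction. $\square$

\medskip
\textbf{Remark.} Lipschitz stability holds on any family of continuous objects that is compact in the uniform norm, whether or not the phase wraps; the constant then depends on the family and on $\f$. Indeed, if $\sup|q|\le\delta$, the proof of (\ref{stab}) works by (\ref{loc}). The pairs with $\sup|q|\ge\delta$ form a compact set, on which $\|J(p)-J(p')\|$ is continuous, and positive by Theorem \ref{T1}.

\section{Focusing at a break}

Let $B$ be the disc $\{|x|<1\}$. The first lemma says that after back propagation by $\lambda_0$ only the contribution of the break is sharp in $B$.

\begin{lemma}
\label{F}Under the assumptions of Lemma \ref{K}, for any integer $N\ge\f$,
\begin{equation}
A^{N+\alpha}\D_{-\lambda_0}(J-J')=\gamma\sum_{k=0}^NA^{N-k}G_k+r\quad\text{in }B, \label{foc}
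\end{equation}
where $G_0=g_{\lambda_0}$, $|G_k|\le C^kk!\,g^*$ and $\|r\|_{L_2(B)}\le(CN)^N[g]$. For a line, $G_k=0$ if $k\ge1$. In the case of two spectra $[g]$ is replaced by $1$.
\end{lemma}

\textit{Proof.} For $x\in B$ and $y\in\Omega$, the kernel in (\ref{ker}) is holomorphic in $\lambda\ne0$ and is bounded by $e^{C\f}$ for complex $\lambda$ with $|\lambda|\ge\varepsilon/2$. Since $A^k\D_s=\partial_s^k\D_s$, the Cauchy inequality gives
\begin{equation}
\|A^k\D_su\|_{L_2(B)}\le e^{C\f}(2/\varepsilon)^kk!\,\|u\| \label{def}
\end{equation}
for real $s$ with $|s|\ge\varepsilon$ and any $u$ supported by $\Omega$.

Set $K=N+\alpha$. Since $\f\le N$, both $e^{C\f}C^KK!$ and $(C\f)^{K+1}$ are bounded by $(CN)^N$. Apply $A^K\D_{-\lambda_0}$ to the difference of the integrals (\ref{J}). By (\ref{def}), the terms $\D_{-\lambda}\bar g_\lambda$ for all $\lambda$ and the terms $\D_\lambda g_\lambda$ for $|\lambda-\lambda_0|>\varepsilon$ can be included in $r$. So can the quadratic terms, because (\ref{band}) implies
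\begin{equation}
\left\|A^K\left(|\D_\lambda h_\lambda|^2-|\D_\lambda h'_\lambda|^2\right)\right\|\le\left(\frac{\pi\f}{\lambda^2}\right)^K\frac{C\f}{\lambda}\|g_\lambda\| . \label{quad}
\end{equation}
In the case of two spectra all these terms are estimated for $J$ and $J'$ separately.

It remains to apply $A^K$ to
\[
\rho_0g_{\lambda_0}+\int_{-\varepsilon}^0\D_sF_-(s)\,\dd s+\int_0^\varepsilon\D_sF_+(s)\,\dd s,\qquad F_\pm(s)=\rho_\pm(\lambda_0+s)g_{\lambda_0+s}.
\]
Integration by parts gives, in the sense of distributions,
\begin{equation}
A^K\int_{s_1}^{s_2}\D_sF\,\dd s=\sum_{l=1}^K(-1)^{l-1}A^{K-l}\D_sF^{(l-1)}\Big|_{s_1}^{s_2}+(-1)^K\int_{s_1}^{s_2}\D_sF^{(K)}\,\dd s. \label{ibp}
\end{equation}
We have $\|F_\pm^{(l)}(s)\|\le C\varepsilon^{-l}l!\,[g]$ for $|s|\le\varepsilon$. Therefore the last integral goes to $r$, since $\D_s$ is unitary, and the terms at $s=\pm\varepsilon$ go to $r$ by (\ref{def}). The atom and the terms at $s=0$ add up to $\sum_{l=0}^KA^{K-l}b_l$, where
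\[
b_0=\rho_0g_{\lambda_0},\qquad b_l=(-1)^l(F_+-F_-)^{(l-1)}(0),\quad l\ge1.
\]
By the definition of order and strength, $b_l=0$ for $l<\alpha$ and $b_\alpha=\gamma g_{\lambda_0}$. Set $G_k=b_{\alpha+k}/\gamma$. The bound for $G_k$ follows from the Cauchy inequality at each point $x$ and from $(\alpha+k)!\le2^{\alpha+k}\alpha!\,k!$. For a line, $F_+=F_-$. $\square$

\medskip
The factorials in Lemma \ref{F} will be compensated by solutions of $\Delta^kv=u$ that gain $k^{-k}$ in the weighted norm. They are given by a Green function of Faddeev type \cite{F}.

\begin{lemma}
\label{G}For any $N\ge1$ and any $u\in C_0^\infty(\Omega)$ there are smooth functions $v_0=u,v_1,\dots,v_N$ on $\R^2$, depending linearly on $u$, such that $\Delta v_k=v_{k-1}$ and
\begin{align}
\left\|e^{-Nx_1}v_k\right\|_{L_2(B)}&\le\left(\frac9{kN}\right)^k\|u\|_{-N},\qquad1\le k\le N, \label{G1}\\
\|\partial^\nu v_N\|_{L_2(B)}&\le C^NN^{|\nu|-2N}\|u\|,\qquad|\nu|\le2N. \label{G2}
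\end{align}
\end{lemma}

\textit{Proof.} Set
\begin{equation}
v_k(x)=\frac{(-1)^k}{(2\pi)^2}\int_\R\dd\xi_2\int_{\im\xi_1=-s}\frac{e^{ix\cdot\xi}\,\hat u(\xi)}{(\xi_1^2+\xi_2^2)^k}\,\dd\xi_1, \label{v}
\end{equation}
where $s=2N$ for $|\xi_2|\le N$ and $s=0$ for $|\xi_2|>N$. Denote these two parts by $v_k^+$ and $v_k^-$. The function $\hat u$ is entire and decreases rapidly along the contour. Hence $v_k$ is smooth, $v_0=u$ and $\Delta v_k=v_{k-1}$.

For $\xi_1=\eta-is$, the function $\hat u(\xi)$ is the Fourier transform of $e^{-sx_1}u$ at $(\eta,\xi_2)$. Thus $e^{-sx_1}v_k^\pm$ is obtained from $e^{-sx_1}u$ by a Fourier multiplier. We have
\begin{equation}
|\xi_1^2+\xi_2^2|=\left(\eta^2+(s-\xi_2)^2\right)^{1/2}\left(\eta^2+(s+\xi_2)^2\right)^{1/2}\ge\eta^2+|s^2-\xi_2^2|. \label{sym}
\end{equation}
On the contour in (\ref{v}) we have $|\xi|\ge N$, and (\ref{sym}) gives $|\xi_1^2+\xi_2^2|\ge|\xi|^2/2$. Hence the multiplier for $\partial^\nu v_N^\pm$ is at most $2^NN^{|\nu|-2N}$. Plancherel's theorem yields (\ref{G2}), since removal of the weights costs a factor at most $e^{3N}$.

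The poles of the integrand are $\xi_1=\pm i\xi_2$. Therefore the contour in $v_k^\pm$ can be moved to $s=N\pm k/2$. There $\big|s-|\xi_2|\big|\ge k/2$ and $s+|\xi_2|\ge N$, and by (\ref{sym})
\[
\left\|e^{-(N\pm k/2)x_1}v_k^\pm\right\|\le\left(\frac2{kN}\right)^k\left\|e^{-(N\pm k/2)x_1}u\right\| .
\]
Passing to the weight $e^{-Nx_1}$ costs $e^{k/2}$ on $B$ and $e^{k/4}$ on $\Omega$. The sum of the two estimates gives (\ref{G1}), because $4e^{3/4}<9$. $\square$

\medskip
\textit{Proof of Lemma \ref{K}.} Let $\chi$ be the convolution of the indicator function of the disc $\{|x|\le3/4\}$ with $2N$ copies of a standard mollifier of radius $1/(16N)$. This is the cutoff of Ehrenpreis, see \cite[Section 1.4]{H}. It belongs to $C_0^\infty(B)$, equals $1$ near $\Omega$, and $|\partial^\nu\chi|\le(CN)^{|\nu|}$ for $|\nu|\le2N$. Define $L_N$ by
\begin{equation}
\langle L_Nw,u\rangle=\gamma^{-1}\left\langle A^\alpha\D_{-\lambda_0}w,\ \Delta^N(\chi v_N)\right\rangle,\qquad u\in C_0^\infty(\Omega), \label{L}
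\end{equation}
with $v_N$ from (\ref{v}). The function $\Delta^N(\chi v_N)$ is a sum of $8^N$ products $\partial^\nu\chi\,\partial^{\nu'}v_N$ with $|\nu|+|\nu'|=2N$. By (\ref{G2}) its norm is at most $C^N\|u\|$, which implies (\ref{K1}).

Now take $w=J-J'$, and use $\Delta=\beta A$ and (\ref{foc}). The functions $G_k$ are supported by $\Omega$, where $\Delta^{N-k}(\chi v_N)=v_k$. This gives
\[
\langle L_N(J-J')-g_{\lambda_0},u\rangle=\sum_{k=1}^N\beta^k\langle G_k,v_k\rangle+\gamma^{-1}\beta^N\langle r,\chi v_N\rangle .
\]
By (\ref{G1}) the term with the number $k$ is bounded by
\[
(4\pi\f)^kC^kk!\left(\frac9{kN}\right)^k\|g^*\|_N\|u\|_{-N}\le\left(\frac{C\f}N\right)^k\|g^*\|_N\|u\|_{-N},
\]
and the last term is bounded by
\[
(4\pi\f)^Ne^N(CN)^N\left(\frac9{N^2}\right)^N[g]\,\|u\|_{-N}\le\left(\frac{C\f}N\right)^N[g]\,\|u\|_{-N}.
\]
Summing the geometric series we get (\ref{K2}) by duality. The two additional assertions follow from those of Lemma \ref{F}. $\square$

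\section{Spectra of X-ray tubes}

We call $\sigma$ \textit{piecewise analytic} if it has the form (\ref{br}) near every point. Such a spectrum has finitely many breaks. If $\sigma\ne0$, the ends of its support are among them.

\medskip
\textbf{Case} $\alpha=2$

The continuous radiation of a tube follows Kramers' law, with the density $\mathrm{const}\,(\lambda-\lambda_0)\lambda^{-3}$ for $\lambda>\lambda_0$ and zero for $\lambda<\lambda_0$. The limit $\lambda_0$ is fixed by the voltage and is a break of order $2$.

\medskip
\textbf{Case} $\alpha=1$

An absorption edge of a filter or of the detector makes a jump in the density. It is a break of order $1$, and so is each end of a flat band.

\medskip
\textbf{Case} $\alpha=0$

Let $\lambda_0$ be a characteristic line of the anode. Lemma \ref{K} with $h'=0$ gives the one step formula
\begin{equation}
h_{\lambda_0}=\lim_{N\to\infty}L_NJ. \label{one}
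\end{equation}
It is linear, although the problem is not. It uses only the position and the weight of the line, and it needs no dispersion law, only analyticity of $h_\lambda$ near $\lambda_0$. For the data $J+w$ the error is at most $(C\f/N)^N+C^N\|w\|$. Taking for $N$ a small multiple of $\log(1/\|w\|)$, we make the error $O(\|w\|^t)$ for any given $t<1$.

\begin{conclusion}
For the standard law and any nonzero piecewise analytic spectrum, one hologram determines the phase shift and the attenuation of a continuous object at any Fresnel number.
\end{conclusion}

An anode emits at least two lines, and their positions are tabulated. This makes calibration of the source unnecessary.

\begin{theorem}
Let $\sigma,\sigma'$ be piecewise analytic spectra that both have lines at two points $\lambda_1<\lambda_2$. Let $p\ne0$ and $p'$ be continuous on $\R^2$ and supported by $\Omega$, and assume the standard law. If the hologram of $p$ with the spectrum $\sigma$ equals the hologram of $p'$ with the spectrum $\sigma'$ on an open set, then $p=p'$ and $\sigma=\sigma'$.
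\end{theorem}

\textit{Proof.} Set $\kappa_j=\sigma(\{\lambda_j\})/\sigma'(\{\lambda_j\})\ne0$. The operators $\gamma L_N$ are the same for both spectra, so (\ref{one}) gives $h'_{\lambda_j}=\kappa_jh_{\lambda_j}$ for $j=1,2$.

Let $y$ be the maximum of $x_1$ on $\supp p\cup\supp p'$. Near the line $x_1=y$ both $p$ and $p'$ are small, hence they have the same zeros there. Therefore there is a sequence of points along which $p\neq0$, $p\to0$ and $p'\to0$. Along this sequence the functions $\psi_j=i\lambda_j\varphi+\lambda_j^3\mu$ fulfil
\[
\psi_j'=-\log\left(1+\kappa_j(e^{-\psi_j}-1)\right)=\kappa_j\psi_j+\tfrac12\kappa_j(\kappa_j-1)\psi_j^2+O(|p|^3).
\]
In particular $p'=\kappa_jp+O(|p|^2)$ for both $j$, whence $\kappa_1=\kappa_2=\kappa$. Take real parts, divide by $\lambda_j^3$ and subtract the two equations. This yields
\[
\kappa(\kappa-1)\left[(\lambda_2^3-\lambda_1^3)\mu^2+(\lambda_1^{-1}-\lambda_2^{-1})\varphi^2\right]=O(|p|^3).
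\]
The form in brackets is positive definite, so $\kappa=1$. Now the continuous function $\psi_1-\psi_1'$ takes values in $2\pi i\mathbb{Z}$ and vanishes outside $\Omega$. Hence $p=p'$.

It follows that $p$ and the zero object have the same hologram for the spectrum $\sigma-\sigma'$. This spectrum is piecewise analytic. If it were not zero it would have a break, and Theorem \ref{T1} would give $p=0$. $\square$

\section{Spectra without breaks}

A pole of the density in the complex plane can take the place of a line. We call an object \textit{causal} if for each $x$ and almost all $\lambda$ the value $h_\lambda(x)$ is the boundary value of a function holomorphic in $\im\lambda<0$, and this function is bounded on bounded sets of $\lambda$ uniformly in $x$. This is the analyticity expressed by the Kramers--Kronig relations. No dispersion law is assumed.

\begin{theorem}
\label{T3}Suppose that $\sigma=\rho(\lambda)\dd\lambda$ on an open interval $E$, where $\rho$ is meromorphic in a domain that contains $E$ and the half-plane $\im\lambda<0$. If two causal objects have the same hologram, then they coincide at every simple pole of $\rho$ in this half-plane.
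\end{theorem}

We call a function $\theta\in C_0^\infty(\R)$ \textit{admissible} if $\theta(\lambda)=\int e^{-i\lambda\tau}\Theta(\tau)\dd\tau$ with $\Theta=O(\exp(-t|\tau|^{2/3}))$ for some $t>0$. These are the test functions of the Gevrey class $3/2$. They include cutoffs and approximations of the delta function \cite[Sections 1.3, 1.4]{H}. For any $R>0$,
\begin{equation}
\sum_k\frac{R^k\sup|\theta^{(k)}|}{(2k)!}\le\int e^{\sqrt{R|\tau|}}|\Theta(\tau)|\,\dd\tau<\infty. \label{gev}
\end{equation}
The series in the next lemma is the analogue of the classical series of Holmgren and Tikhonov for the heat equation.

\begin{lemma}
\label{M}Let $g$ be an object such that the Fourier transform $V$ of the function $\int(\D_\lambda g_\lambda+\D_{-\lambda}\bar g_\lambda)\dd\sigma$ vanishes for large $|\xi|$. For a unit vector $\omega$ set $m_l(\lambda)=\int(x\cdot\omega)^lg_\lambda\,\dd x$. Then for $j=0,1$ and any admissible $\theta$ supported in $(0,\infty)$,
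\begin{equation}
\sum_{k=0}^\infty\frac{\beta^k}{(2k+j)!}\int\theta^{(k)}m_{2k+j}\,\dd\sigma=0. \label{mom}
\end{equation}
\end{lemma}

\textit{Proof.} The function $V$ is entire, hence it vanishes on $\mathbb{C}^2$. Take any real $\tau$ and put $\xi=\pm t\omega$, where $t^2=4\pi\f\tau$. The even and the odd parts in $t$ give
\[
\sum_k\frac{\beta^k(-i\tau)^k}{(2k+j)!}\int\left(e^{-i\lambda\tau}m_{2k+j}+e^{i\lambda\tau}\bar m_{2k+j}\right)\dd\sigma=0,\qquad j=0,1.
\]
Multiply by $\Theta(\tau)$ and integrate term by term, which is allowed by (\ref{gev}) since $|m_l|\le C$. The terms with $\bar m_l$ drop out, because $\theta^{(k)}(-\lambda)=0$ for $\lambda>0$. $\square$

\medskip
\textit{Proof of Theorem \ref{T3}.} By (\ref{band}), Lemma \ref{M} applies to $g=h-h'$. The functions $m_l$ are holomorphic in the lower half-plane and are bounded on bounded sets uniformly in $l$. By the Cauchy inequality the series
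\[
\Phi(\lambda)=\sum_k\frac{(-\beta)^k}{(2k+j)!}\,(\rho\,m_{2k+j})^{(k)}(\lambda)
\]
converges locally uniformly in this half-plane outside the poles of $\rho$.

Let $W$ be a small lower half-disc with its diameter in $E$, and let $\theta$ be admissible and supported close to $0$. For $z\in W$,
\[
\int\theta(t)\Phi(z+t)\,\dd t=\sum_k\frac{\beta^k}{(2k+j)!}\int\theta^{(k)}(t)\,(\rho\,m_{2k+j})(z+t)\,\dd t .
\]
By (\ref{gev}) the right-hand side is holomorphic and bounded in $W$. By dominated convergence and (\ref{mom}), its boundary values on the diameter are zero. Hence it vanishes in $W$. Letting $\theta$ tend to the delta function we get $\Phi=0$ in $W$, and then everywhere.

At a simple pole $\lambda_*$ of $\rho$ the principal part of the Laurent series of $\Phi$ is
\[
\mathrm{res}_{\lambda_*}\rho\ \sum_k\frac{\beta^kk!}{(2k+j)!}\,\frac{m_{2k+j}(\lambda_*)}{(\lambda-\lambda_*)^{k+1}} .
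\]
Therefore $m_l(\lambda_*)=0$ for all $l$ and all $\omega$. Thus $g_{\lambda_*}$ is orthogonal to all polynomials and vanishes. $\square$

\medskip
\textbf{Case} of a line of natural width

The Lorentz profile $\left((\lambda-\lambda_0)^2+t^2\right)^{-1}$, $t>0$, has the pole $\lambda_*=\lambda_0-it$. For the standard law the numbers $i\lambda_*$ and $\lambda_*^3$ are linearly independent over $\R$ if $t<\lambda_0$. So continuous $\varphi$ and $\mu$ are again determined.

\medskip
\textbf{Case} of thermal light

Planck's density $\lambda^{-5}\left(e^{b/\lambda}-1\right)^{-1}$, $b>0$, has the simple poles $-ib/(2\pi k)$, $k=1,2,\dots$ They violate the Blaschke condition in the disc $|\lambda+i|<1$, since $\sum1/k=\infty$. A bounded holomorphic function that vanishes at these points is zero. This proves the following.

\begin{conclusion}
If the spectrum follows Planck's law on some interval, then one hologram determines the transmission of a causal object at almost every wavelength, including those that are absent from the beam.
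\end{conclusion}

\textbf{Remark.} This fails for the flat spectrum on $[1,2]$. Take $v\in C_0^\infty(\Omega)$ and $h_\lambda=(\partial_\lambda+A)\big((\lambda-1)(\lambda-2)v\big)$. Then $\int_1^2\D_\lambda h_\lambda\dd\lambda=0$, so the causal objects $h$ and $-h$ have the same hologram. In particular the dispersion law cannot be dropped from Theorem \ref{T1}.

\medskip
\textbf{Case} of a weak object

Let $\sigma\neq0$ be an arbitrary positive spectrum and assume the standard law. The linearization $T$ of $J(p)$ at $p=0$ is given by
\begin{equation}
\widehat{Tp}=-2\sum_{j=1,2}\re S_j\left(\frac{|\xi|^2}{4\pi\f}\right)\hat p_j,\qquad S_j(\tau)=\int e^{-i\lambda\tau}c_j(\lambda)\,\dd\sigma. \label{T}
\end{equation}
Suppose that $Tp=0$. Apply Lemma \ref{M} to $g=c\cdot p$ and to a function $\theta$ equal to $e^{-i\lambda\tau}$ near $\supp\sigma$. This gives $S_1\hat p_1+S_2\hat p_2=0$ for $\tau=|\xi|^2/(4\pi\f)$. Since $p$ is real, we also have $\bar S_1\hat p_1+\bar S_2\hat p_2=0$. The determinant $2i\im(S_1\bar S_2)$ of this system is analytic in $\tau$ and equals $2i\int\lambda\,\dd\sigma\int\lambda^3\dd\sigma\ne0$ at $\tau=0$. Hence $p=0$.

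\begin{conclusion}
In the CTF model one hologram determines the phase shift and the attenuation for every nonzero positive spectrum.
\end{conclusion}

\section{Sharpness of the stability estimate}

\begin{theorem}
Assume the standard law. Let $\sigma\ne0$ be positive and piecewise analytic, let $\Lambda$ consist of one break of the least order $\alpha$, and let the set $M$ in Theorem \ref{T2} be a neighborhood of the origin. Then for fixed $\f$ the two sides of (\ref{stab}) are equivalent, and $H^{2\alpha}$ cannot be replaced by $H^s$ with $s<2\alpha$, whatever the constant. The best constant in (\ref{stab}) is at least $C^{-1}e^{\f/C}$.
\end{theorem}

\textit{Proof.} Let $g$ be holomorphic in $\lambda$ in a fixed complex neighborhood of $\supp\sigma$. Apply (\ref{ibp}) with $K=\alpha$ between consecutive breaks. The terms that contain positive powers of $A$ cancel, because $b_l=0$ for $l<\alpha$ at every break. This gives
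\[
\left\|A^\alpha\int\D_\lambda g_\lambda\,\dd\sigma\right\|\le C\sup\|g_\lambda\|,
\]
where the supremum is taken over that neighborhood. Together with (\ref{quad}) this proves the inequality opposite to (\ref{stab}), with a constant depending on $\f$.

The same bound for $g=\exp(-tc\cdot q)-1+tc\cdot q$ shows that $J(tq)=tTq+O(t^2)$ in $H^{2\alpha}$ for any bounded $q$ supported by $\Omega$. So an estimate like (\ref{stab}) in $H^s$, $s\le2\alpha$, implies the same estimate for $T$. Integration by parts also gives $S_j(\tau)=O(\tau^{-\alpha})$. Take a real function $v\in C_0^\infty(\Omega)$ equal to $1$ for $|x|\le1/4$, and set $q_k=(0,v\cos kx_1)$. If $s<2\alpha$, then $\|Tq_k\|_{H^s}\to0$ by (\ref{T}), while $\|q_k\|$ has a positive limit. Hence the index $2\alpha$ cannot be lowered.

Finally define real functions $Q_1,Q_2$, independent of $\f$, by
\[
\hat Q_1=e^{-|\xi|^2}\re S_2\left(\frac{|\xi|^2}{4\pi}\right),\qquad\hat Q_2=-e^{-|\xi|^2}\re S_1\left(\frac{|\xi|^2}{4\pi}\right).
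\]
We have $Q\neq0$, since $S_2(0)>0$. Each $\hat Q_j$ is a superposition of the Gaussians $\exp\left(-(1\pm i\lambda/4\pi)|\xi|^2\right)$ with $\lambda\in\supp\sigma$. Hence $Q$ and its derivatives up to the order $2\alpha$ are $O(e^{-|x|^2/C})$. The function $q(x)=Q(\sqrt\f\,x)$ is annihilated by the multiplier (\ref{T}). Therefore
\[
\|T(vq)\|_{H^{2\alpha}}=\|T((1-v)q)\|_{H^{2\alpha}}\le C\|(1-v)q\|_{H^{2\alpha}}\le Ce^{-\f/C},
\]
whereas $\|vq\|\ge C^{-1}\f^{-1/2}$. $\square$

\medskip
Thus the stability constant of the nonlinear polychromatic problem grows exponentially in the Fresnel number, as does the bound of \cite{MH} for the linear monochromatic one. The loss is no derivatives for a spectrum with a line, two for a jump, and four for Kramers' limit.

\end{document}
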